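# Fully Corrective Binning Finds the True Cuts in Θ(k min{k, √p}) Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

A scoring system is read through its thresholds, but the guarantees for learning one usually concern its risk. Fully Corrective Binning chooses thresholds greedily from a continuum and never moves them. With dependent variables it can choose wrong ones, and it is not clear that it ever chooses the right ones.

We show that it does. For the population squared loss, $p$ variables with bounded dependence, and a true score with $k$ cuts, the algorithm stops at the exact score after $O(k\min\{k,\sqrt p\})$ iterations. Nothing is assumed about the spacing of the cuts or the size of the weights. The order is sharp, even for variables arbitrarily close to independent. It is also the order of the bin budget needed when merges are allowed: with a smaller budget, the algorithm can ignore the only relevant variable forever. Exact termination extends to the logistic loss and to Gaussian variables. It can fail for a density that is bounded below and lies in every $L^q$, $q<\infty$.

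## 1 Introduction

A scoring system cuts each variable into bins, gives each bin a number of points, and adds the points. The DiaRem score [11], for instance, cuts age at 40, 50 and 60 years. A clinician reads these numbers as diagnostic thresholds, so it matters whether a learning algorithm gets them right.

Sokolovska, Chevaleyre and Zucker [10] introduced Fully Corrective Binning (FCB) to learn bins and points together. Each iteration splits a bin where the gradient of the risk is largest and refits all the weights. Once a budget is used up, each split is followed by a merge. They give an $O(1/T)$ bound on the excess risk after $T$ iterations. They also report a simulation with two true cuts, which the algorithm finds after ten iterations.

We ask the question suggested by this simulation. *Does FCB always find the true cuts, and how many false cuts does it make first?*

A risk bound cannot answer this, since the risk may tend to its minimum while the chosen cuts accumulate around the true ones without reaching them. Table 1 summarizes our answers.

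| Joint density, in quantile coordinates | Loss | Iterations until exact recovery |
|---|---|---|
| Bounded above and below | squared | $\Theta(k\min\{k,\sqrt p\})$ in the worst case |
| Bounded above and below, $p$ fixed | logistic, bounded score | $O(k)$ |
| Nonsingular Gaussian copula | squared | finite |
| Bounded below and in every $L^q$, $q<\infty$ | squared | can be infinite, with $p=k=4$ |

Table 1: FCB on the population risk, with $p$ variables and $k$ true cuts.

Section 2 reviews earlier work. Section 3 proves the upper bounds, and Section 4 constructs the hard instances. Section 5 concludes, and the Appendix treats Gaussian variables.

## 2 Related Work

The analysis in [10] concerns the splitting steps and builds on the fully corrective greedy selection of [8]. For the squared loss, splitting is orthogonal matching pursuit (OMP) over threshold functions. Siegel and Xu [9] obtain optimal polynomial rates for OMP from the entropy of the dictionary. The sum of inverse squared distances that we use in (3.10) is central to their proof. These rates do not imply termination.

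Tropp [13] gave a condition under which OMP never selects a false atom. Zhang [16] allowed false atoms and proved recovery in $O(k)$ steps under a restricted isometry property; see also [15]. We share his idea of treating coefficients scale by scale. Restricted isometry fails here, because nearby thresholds have correlation arbitrarily close to one.

The closest work is that of Elvira, Gribonval, Soussen and Herzet [2]. They showed that OMP over a continuum can be exact, without separation, when the kernel has a cusp. For completely monotone kernels they prove recovery in $k$ steps in dimension one and, under a further condition, in $k^D$ steps in dimension $D$. Their conditions confine the selected atoms to a finite set determined by the true ones. We also rely on a cusp, but our kernel comes from a general distribution and false cuts can fall anywhere. For smooth kernels, the known results include approximate localization under separation [5], and finite termination for a method that moves its atoms, under a nondegeneracy condition [1].

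For a single variable, it is classical that the noiseless criterion of binary segmentation peaks at a true change point [14]. Klusowski [6] studies CART on additive step functions, and [7] proves its consistency for additive models with dependent variables. We know of no earlier bound on the number of greedy splits needed to reach the true cuts under general dependence.

## 3 Learning the True Cuts

### 3.1 Preliminaries

Let $X=(X_1,\dots,X_p)$ have continuous marginals. FCB is invariant under increasing transformations of the variables, so we take each $X_j$ uniform on $(0,1]$. Let $\Omega=[p]\times(0,1]$, with Lebesgue measure on each copy of the interval. Inner products and norms refer to this measure. A function $f=(f_1,\dots,f_p)$ on $\Omega$ defines the score $f(X)=\sum_j f_j(X_j)$.

**Definition 1. (Cuts and scoring models).** A *cut* is a point $(j,r)$ with $0<r<1$. A finite set $F$ of cuts divides $\Omega$ into intervals $(l,u]$, called *bins*. The space $V_F$ of *scoring models* consists of the functions that are constant on these bins. We write $\|v\|_{\rm fused}$ for the sum of the absolute jumps of $v$.

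**Definition 2. (Regularity).** Let $M\ge1$. The distribution of $X$ is *$M$-regular* if the pairs $(X_i,X_j)$, $i\neq j$, have densities $\rho_{ij}$ and:

- (A1) $M^{-1}\sum_j\operatorname{Var}v_j(X_j)\le\operatorname{Var}v(X)\le M\sum_j\operatorname{Var}v_j(X_j)$ for all $v\in L^2(\Omega)$;
- (A2) $\sum_{j\ne i}\int_0^1(\rho_{ij}(x,y)-1)^2\,dy\le M^2$ for all $i$ and almost all $x$;
- (A3) $\rho_{ij}\le M$.

The usual assumption for additive models [12] is a joint density $\rho$ with values in $[1/M,M]$. It implies $M$-regularity. Condition (A3) is immediate, and (A1) follows from $\operatorname{Var}Z=\min_c\mathbb E(Z-c)^2$. Condition (A2) is Bessel's inequality, because the functions $\rho_{ij}(x,\cdot)-1$ are projections of the conditional density given $X_i=x$ on orthogonal subspaces. Any number of independent blocks of variables, each with such a density, is also $M$-regular.

### 3.2 Problem Statement

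Suppose that $\mathbb EY^2<\infty$ and $\mathbb E[Y\mid X]=f^*(X)$ for a scoring model $f^*$. The jumps of $f^*$ form the set $F^*$ of *true cuts*, with $|F^*|\le k$ and $k\ge1$. All other cuts are *false*.

Let $f_F$ minimize $\frac12\mathbb E(Y-f(X))^2$ over $V_F$, and put

$$G_F(j,r)=\mathbb E\big[(Y-f_F(X))\mathbf 1\{X_j\le r\}\big],\qquad A_F=\max|G_F|.\tag{3.1}$$

The function $G_F$ is continuous and vanishes at the endpoints of every bin. If a bin is split at $(j,r)$, the gradients for its two halves are therefore $\pm G_F(j,r)$. The algorithm of [10] takes the following form, with arbitrary tie-breaking.

**Algorithm 1. FCB with budget $K$**

```
F = ∅
while A_F > 0
    add to F a maximizer of |G_F|; refit                // split
    if |F| > K
        delete the cut with the smallest jump; refit    // merge
return f_F
```

We analyse $K=\infty$. If that run stops after $T$ iterations, it is unchanged by any budget $K\ge T$. When $f_F=f^*$, the false cuts carry zero jumps, and merging equal neighbours leaves exactly $F^*$.

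### 3.3 Relation to the Independent Case

Subtracting $\mathbb EY$, we may assume that every component of $f^*$ and $f_F$ has integral zero. Let $Q$ be the symmetric operator on $L^2(\Omega)$ whose kernel is $\rho_{ij}-1$ for $i\ne j$ and $0$ for $i=j$. Put $\Gamma=I+Q$, so that

$$\langle v,\Gamma v\rangle=\operatorname{Var}v(X)+\sum_j\Big(\int v_j\Big)^2.$$

By (A1), the spectrum of $\Gamma$ lies in $[1/M,M]$. Together with (A2), (A3) and the inequalities of Minkowski and Cauchy–Schwarz, this gives

$$\max\{\|Qv\|_2,\|Qv\|_\infty\}\le M\min\{\|v\|_1,\|v\|_2\}.\tag{3.2}$$

Write $h_F=f^*-f_F$. The derivative of $G_F$ is $g_F=\Gamma h_F$. The normal equations and an integration by parts give

$$g_F\perp V_F,\qquad |\langle g_F,v\rangle|\le A_F\|v\|_{\rm fused}\quad\text{for every scoring model }v.\tag{3.3}$$

Since $\Gamma$ is invertible, the conditions $A_F=0$, $f_F=f^*$ and $F\supseteq F^*$ are equivalent.

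For independent variables $Q=0$. Then $G_F$ is piecewise affine and peaks at a true cut. Under dependence, the term $Qh_F$ can move the peak elsewhere.

### 3.4 Least-Squares Scoring Models

Call a bin *mixed* if its interior contains a true cut, and *pure* otherwise. Put

$$\delta=\frac1{8M^3k}.$$

**Lemma 3. (False cuts create no short pure bins).** *Let $X$ be $M$-regular, and let $F$ be any finite set of cuts with $A_F>0$. If a false cut maximizes $|G_F|$, then each pure bin that it creates has length at least $\delta$.*

*Proof.* We drop the index $F$. Let $P$ be the orthogonal projection on $W=V_{F\cup F^*}$, and let $y=Pg$. The integral of $y$ over a bin of $F\cup F^*$ is the increment of $G$ over that bin. Among the endpoints of these bins, $G$ can be nonzero only at true cuts. Hence $\|y\|_1\le2kA$.

Both $h$ and $y$ belong to $W$, and $P\Gamma(h-y)=-PQy$. Therefore

$$M^{-1}\|h-y\|_2^2\le-\langle h-y,Qy\rangle,$$

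and $\|h-y\|_2\le M\|Qy\|_2\le M^2\|y\|_1$. By (3.2),

$$\|Qh\|_\infty\le M\|y\|_1+M\|h-y\|_2\le 4M^3kA=:L.\tag{3.4}$$

Let the false cut split $(l,u]$ at $r$, and suppose that $(l,r]$ is pure. The other side is symmetric. The function $h$ equals a constant $b$ on $(l,r]$ and on a neighbourhood of $r$. If $|b|>L$, then $G$, whose derivative is $b+Qh$, is strictly monotone near $r$. This is impossible at a maximum of $|G|$. Thus $|b|\le L$, and

$$A=|G(r)-G(l)|\le2L(r-l).\qquad\square$$

Lemma 3 already proves termination. At any time, a bin shorter than $\delta$ is either mixed or was created by a true cut. Its closure thus contains a true cut, and there are at most $2k$ such bins. The number $n_j$ of cuts placed on variable $j$ therefore satisfies

$$n_j\le2k+1/\delta.\tag{3.5}$$

This gives $O(kp)$ iterations. To reach the sharp order, we show that the whole vector $(n_j)$ has Euclidean norm $O(k)$.

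Number the steps $s=0,\dots,T-1$. Let $V_s,h_s,g_s,A_s$ refer to the model before step $s$, so that $A_T=0$. If step $s$ splits $(l,u]$ at $r$, define the unbalanced Haar function (see [3])

$$\psi_s=\sqrt{\lambda_s}\left(\frac{\mathbf 1_{(l,r]}}{r-l}-\frac{\mathbf 1_{(r,u]}}{u-r}\right),\qquad\lambda_s=\frac{(r-l)(u-r)}{u-l}.$$

These functions are orthonormal, $V_{s+1}=V_s\oplus\mathbb R\psi_s$, and

$$\|\psi_s\|_1=2\sqrt{\lambda_s},\qquad\|\psi_s\|_{\rm fused}\le\frac2{\sqrt{\lambda_s}},\qquad|\langle g_s,\psi_s\rangle|=\frac{A_s}{\sqrt{\lambda_s}}.\tag{3.6}$$

Expand $f^*=\sum_sc_s\psi_s$ and put $e_t=\sum_{s\ge t}c_s\psi_s$. Then $h_s-e_t\in V_s$ whenever $s\ge t$.

Call a step *exceptional* if it does one of the following:

1. it places a true cut;
2. it places a false cut and creates two mixed bins;
3. it places a false cut and creates exactly one mixed bin, which is shorter than $\delta$.

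The other steps are *ordinary*. By Lemma 3, both bins created by an ordinary step have length at least $\delta$. Denote the two sets of steps by $\mathcal E$ and $\mathcal O$.

**Lemma 4. (Structure of the unfitted part).** *We have $|\mathcal E|\le4k$. There are at most $4k$ disjoint sets $\mathcal C\subseteq\mathcal O$, called chains, such that for every $t$*

$$e_t=\sum_{i\in\mathcal E,\ i\ge t}c_i\psi_i+\sum_{\mathcal C}w_{\mathcal C,t},\qquad w_{\mathcal C,t}=\sum_{s\in\mathcal C,\ s\ge t}c_s\psi_s.\tag{3.7}$$

*Each nonzero $w_{\mathcal C,t}$ satisfies*

$$\|w_{\mathcal C,t}\|_{\rm fused}\le4\omega,\qquad\|w_{\mathcal C,t}\|_2^2\ge\delta\omega^2/2\tag{3.8}$$

*for a number $\omega>0$ which, for a given chain, takes at most two values as $t$ varies.*

*Proof.* Consider twice the number of missing true cuts, minus the number of mixed bins. This quantity is nonnegative and starts at no more than $2k$. It drops at each step of type 1 or 2, and other steps leave it unchanged. So there are at most $2k$ steps of these two types.

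The short mixed bin created by a step of type 3 is eventually split. By Lemma 3, that split has type 1 or 2. Hence $|\mathcal E|\le4k$.

A step that splits a pure bin has $c_s=0$. Any other ordinary step trims a pure piece from one end of a mixed bin. Follow the remaining mixed bin through its successive splits until an exceptional step is reached. The trimming steps that lead to the same exceptional step form a chain. This proves (3.7).

Fix a chain, and let $D$ be the mixed bin left by its last step. Let $B$ be the bin split by its first step $s\ge t$. Write $B=I^-\cup D\cup I^+$, where $I^-$ and $I^+$ are the parts trimmed on the left and on the right. Each of the three intervals is empty or has length at least $\delta$.

The interval $I^\pm$ consists of pure bins separated by false cuts, so $f^*$ equals a constant $\alpha^\pm$ on it. Let $\alpha^0$ be the mean of $f^*$ on $D$. These three numbers do not depend on $t$. The sum defining $w_{\mathcal C,t}$ telescopes. It vanishes outside $B$, and on $I^-,D,I^+$ it equals $\alpha^-,\alpha^0,\alpha^+$ minus the mean of $f^*$ on $B$.

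Let $\omega$ be the maximum of $w_{\mathcal C,t}$ on $B$ minus its minimum. The function has mean zero, so each of its at most four jumps has size at most $\omega$. Its maximum and minimum are each taken on a length of at least $\delta$. This proves (3.8). Finally, $\omega$ changes only when $I^-$ or $I^+$ becomes empty, and the function is zero once both are empty. $\square$

The next lemma carries the main argument. The exceptional terms of (3.7) may be very narrow and tall, so we measure them in $L^1$. We measure the chains in $L^2$.

Let $a$ range over the integer powers of two, and let $t(a)$ be the first time $t$ with $A_t\le a$. At time $t(a)$, call a term $v$ of (3.7) *heavy* if

$$\|v\|_2^2>2Ma\|v\|_{\rm fused},$$

and *light* otherwise. Let $w_a$ be the sum of the light chain terms. Let $m_a$ be the sum of the $L^1$ norms of the light exceptional terms. Put $N_a=\|w_a\|_2+m_a$.

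**Lemma 5. (The light terms control all later ordinary steps).** *For every $a$,*

$$\sum_{s\in\mathcal O,\ s\ge t(a)}\frac{A_s^2}{\lambda_s}\le9M^8N_a^2.$$

*Proof.* Let $t=t(a)$. Write $e_t=v+w_a+z$, where $v$ is the sum of the heavy terms and $z$ is the sum of the light exceptional terms.

We first bound $v$. Write $h_t=e_t-q$ with $q\in V_t$, and set $d=v-q$. The terms of (3.7) are orthogonal to one another and to $V_t$. Thus $\|v\|_2\le\|d\|_2$ and $d\perp w_a+z$. By (3.3) and the definition of a heavy term,

$$\langle d,g_t\rangle=\langle v,g_t\rangle\le\frac{\|v\|_2^2}{2M}\le\frac{\|d\|_2^2}{2M}.$$

By (3.2), on the other hand,

$$\langle d,g_t\rangle=\langle d,\Gamma d\rangle+\langle d,Q(w_a+z)\rangle\ge\frac{\|d\|_2^2}{M}-MN_a\|d\|_2.$$

Hence $\|v\|_2\le\|d\|_2\le2M^2N_a$.

Now let $\phi_s$ be $\psi_s$ minus its projection on $V_s$ for the inner product $\langle\cdot,\Gamma\cdot\rangle$. The $\phi_s$ are orthogonal for this inner product, with squared norms at most $M$. Bessel's inequality, applied to $\Gamma^{-1}x$, gives

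$$\sum_s\langle\phi_s,x\rangle^2\le M\langle x,\Gamma^{-1}x\rangle\le M^2\|x\|_2^2\qquad(x\in L^2(\Omega)).\tag{3.9}$$

For $s\ge t$ we have $g_s\perp V_s$ and $h_s-e_t\in V_s$, so

$$\langle\psi_s,g_s\rangle=\langle\phi_s,\Gamma h_s\rangle=\langle\phi_s,\Gamma e_t\rangle.$$

Take $s\in\mathcal O$ and $i\in\mathcal E$, so that $i\neq s$. If $i<s$, then $\langle\phi_s,\Gamma\psi_i\rangle=0$. If $i>s$, then $\phi_s\in V_i\perp\psi_i$, and so $\langle\phi_s,\Gamma\psi_i\rangle=\langle\phi_s,Q\psi_i\rangle$. By (3.9) and (3.2),

$$\Big(\sum_{s\in\mathcal O}\langle\phi_s,\Gamma\psi_i\rangle^2\Big)^{1/2}\le M^2\|\psi_i\|_1.$$

Use this for each term of $z$, and use (3.9) with $x=\Gamma(v+w_a)$. By (3.6) and the triangle inequality,

$$\Big(\sum_{s\in\mathcal O,\ s\ge t}\frac{A_s^2}{\lambda_s}\Big)^{1/2}\le M^2\big(\|v\|_2+\|w_a\|_2+m_a\big)\le3M^4N_a.\qquad\square$$

**Proposition 6. (Main result).** *Let $X$ be $M$-regular, and let $f^*$ have at most $k$ cuts. FCB stops at $f^*$, and the numbers of cuts that it places on the variables satisfy*

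$$\Big(\sum_{j=1}^pn_j^2\Big)^{1/2}\le Ck,\qquad C=2200M^7.$$

*In particular, the number of iterations is at most $Ck\min\{Ck,\sqrt p\}$.*

*Proof.* We show that each term of (3.7) contributes a geometric series over the scales $a$.

If $c_i\psi_i$ is nonzero and light at scale $a$, then (3.6) gives $\|c_i\psi_i\|_1/a\le8M$. These ratios sum to at most $16M$ over such scales. Hence

$$\sum_a\frac{m_a}{a}\le64Mk.$$

If a chain term $w$ is nonzero and light at scale $a$, then (3.8) gives

$$\delta\omega^2/2\le\|w\|_2^2\le8Ma\omega.$$

Thus $\omega/a\le16M/\delta$ and $\|w\|_2^2/a^2\le8M\omega/a$. For each of the two possible values of $\omega$, these bounds sum to at most $256M^2/\delta$. There are at most $4k$ chains, and their terms are orthogonal. Hence

$$\sum_a\frac{\|w_a\|_2^2}{a^2}\le\frac{2048M^2k}{\delta}=2^{14}M^5k^2.$$

Together, the two estimates give $\sum_aN_a^2/a^2\le2^{16}M^5k^2$.

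Every step $s$ has a scale $a$ with $a/2<A_s\le a$, and then $s\ge t(a)$. By Lemma 5,

$$\sum_{s\in\mathcal O}\frac1{\lambda_s}\le\sum_a\frac4{a^2}\,9M^8N_a^2\le36\cdot2^{16}M^{13}k^2.\tag{3.10}$$

Suppose that variable $j$ receives $o_j$ ordinary cuts. Together with the point $0$, they delimit $o_j$ consecutive gaps of total length at most one. Charge each gap to the endpoint that was inserted later, counting $0$ as the earliest. For that step $s$, the number $\lambda_s$ is at most the length of the gap. Each step is charged at most twice.

By Cauchy–Schwarz, the reciprocals of the gap lengths sum to at least $o_j^2$. Thus $\sum_jo_j^2\le2\sum_{s\in\mathcal O}1/\lambda_s$. Using (3.10) and adding the at most $4k$ exceptional cuts proves the first claim. The second follows from $\sum_jn_j\le\sum_jn_j^2$ and Cauchy–Schwarz. $\square$

We have not optimized the constant. It depends neither on the positions of the true cuts nor on their weights.

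### 3.5 Logistic Scoring Models and Finite Samples

Lemma 3 concerns a single iteration, so it can be applied with a different distribution at each one. This covers the logistic model of [10]. Write $\sigma(x)=1/(1+e^{-x})$.

**Proposition 7.** *Suppose that $X$ has a density in $[1/M,M]$, that $Y\in\{-1,1\}$, and that $\mathbb P(Y=1\mid X)=\sigma(f^*(X))$ with $|f^*(X)|\le\Lambda$. Then FCB on the logistic risk stops at the score $f^*$ after at most $C(M,\Lambda,p)\,k$ iterations.*

*Proof.* Let $\tau=\sigma(-\Lambda)$. The risk of $f$ is at least $\tau\,\mathbb E|f(X)|$. A minimizer $f$ over $V_F$ therefore exists, and comparison with the zero score gives $\mathbb E|f(X)|\le1/\tau$.

We first bound $f$ uniformly in $F$. Let $\mathbb E_0$ denote expectation for independent uniform variables. Write $f(X)=\tilde f_j(X_j)+U$, where $\tilde f_j$ has integral zero and $U$ involves only the other variables. Jensen's inequality gives $\mathbb E_0|U|\le\mathbb E_0|f(X)|\le M/\tau$. Hence $\mathbb E[\,|U|\mid X_j]\le M^2/\tau$.

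On each bin $I$ of variable $j$, optimality gives

$$\mathbb E[\sigma(f(X))\mid X_j\in I]=\mathbb E[\sigma(f^*(X))\mid X_j\in I]\in[\tau,1-\tau].$$

By Markov's inequality, $|U|\le2M^2/\tau^2$ with conditional probability at least $1-\tau/2$. This forces $|\tilde f_j|\le2M^2/\tau^2+\log(2/\tau)$. Since also $|\mathbb E_0f(X)|\le M/\tau$, the score $f(X)$ is bounded in terms of $M,\Lambda,p$.

It follows that $\sigma(f^*(X))-\sigma(f(X))=w(X)(f^*(X)-f(X))$, where $w$ lies between $1/4$ and a positive constant depending only on $M,\Lambda,p$. Consider the distribution with density proportional to $w\rho$. Under it, $f$ is the least-squares fit of $f^*$, and the criterion (3.1) is a positive multiple of the logistic criterion.

The joint and marginal densities of this distribution are bounded above and below. After a quantile transformation it is thus $M'$-regular, with $M'=M'(M,\Lambda,p)$, and lengths change by bounded factors. Lemma 3 therefore holds at every iteration with $\delta=c(M,\Lambda,p)/k$, and (3.5) finishes the proof. $\square$

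The number of iterations needed to locate the cuts does not grow with the sample size.

**Corollary 8.** *In the setting of Proposition 6, let $T_1$ be its iteration bound, rounded up. Run FCB on the empirical squared loss of $N$ independent observations, for at most $T_1$ iterations and with $K\ge T_1$. Almost surely, as $N\to\infty$, the distance from each true cut to the nearest selected cut on the same variable tends to zero.*

*Proof.* Almost surely, the empirical means of $\mathbf 1\{X_i\le x,X_j\le y\}$ and of $Y\mathbf 1\{X_j\le x\}$ converge uniformly. Fix such an outcome and any subsequence of sample sizes.

Suppose that the first $t$ empirical cuts converge to the first $t$ cuts of a population run that has not stopped. The limiting cuts are distinct and interior. By (A1), their threshold functions and the constant function have an invertible Gram matrix. The fitted weights therefore converge, and the empirical criterion converges uniformly to the nonzero population criterion. Along a further subsequence, the next cut converges to a population maximizer.

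By induction we obtain a complete population run. By Proposition 6, it contains $F^*$ and has at most $T_1$ steps. Since the initial subsequence was arbitrary, the claim follows. $\square$

## 4 Hard Instances

We now analyse two synthetic distributions, both with the squared loss.

### 4.1 Nearly Independent Variables

**Proposition 9.** *Let $p\ge2$, $0<\eta<1$ and $b=\eta k/7\ge1$. Put*

$$T_0=\big\lceil\tfrac13\,b\min\{b,\sqrt p\}\big\rceil.$$

*There are a density in $[1-\eta,1+\eta]$ with uniform marginals, and a label $Y=f_1^*(X_1)\in\{-1,1\}$ with at most $k$ cuts, for which FCB places no cut on $X_1$ during its first $T_0$ iterations. If $K<T_0$, it never does, whichever cuts are deleted by the merges. Its classification error then remains at least $(1-\eta)/2$.*

*Proof.* Let $\chi_m$ alternate between $1$ and $-1$ on $2m$ equal intervals of $(0,1]$. Choose

$$n=\lceil k/2\rceil,\qquad q=\min\{p-1,\lfloor b^2\rfloor\},\qquad m=\lfloor b/\sqrt q\rfloor.$$

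Then $m\ge1$ and $q\ge\frac12\min\{p,b^2\}$. Since $qm\ge b\sqrt q/2$, we have $qm\ge T_0$. Set

$$Y=\chi_n(X_1),\qquad Z(x)=\sum_{j=2}^{q+1}\chi_m(x_j),\qquad\rho(x)=1+\eta\,\chi_n(x_1)\operatorname{sign}Z(x),$$

with $\operatorname{sign}0=0$. All marginals are uniform, and $X_2,\dots,X_p$ are independent. We call $X_2,\dots,X_{q+1}$ the decoys.

We have $\mathbb E[Y\mid X_2,\dots,X_p]=\eta\operatorname{sign}Z$. A classifier that ignores $X_1$ thus has error at least $(1-\eta)/2$. For a decoy, symmetry gives

$$\mathbb E[Y\mid X_j]=\eta\gamma\chi_m(X_j),\qquad\gamma=\frac{\mathbb E|Z|}q\ge\frac1{\sqrt{3q}}.$$

The last bound is Hölder's inequality with $\mathbb EZ^2=q$ and $\mathbb EZ^4\le3q^2$.

Let $F$ have fewer than $qm$ cuts, none of them on $X_1$. By independence, the component of $f_F$ on each decoy is the bin average of $\eta\gamma\chi_m$, and its other components vanish. The form of $\rho$ gives

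$$\mathbb E[f_F(X)\mid X_1]=\chi_n(X_1)\,\mathbb E[Yf_F(X)].$$

Since $\mathbb E[Yf_F(X)]=\mathbb Ef_F(X)^2\in[0,1]$, we get

$$\max_r|G_F(1,r)|\le\frac1{2n}\le\frac1k.$$

The decoys have $qm$ periods in total, so one period contains no cut in its interior. On it, the derivative of $G_F$ is $\eta\gamma\chi_m$ minus a constant. Twice the value of $G_F$ at the midpoint, minus its values at the two ends, is therefore $\pm\eta\gamma/m$. Hence

$$A_F\ge\frac{\eta\gamma}{4m}>\frac{\eta}{7m\sqrt q}\ge\frac1k.$$

So the next cut is not on $X_1$. The condition $|F|<qm$ holds before each of the first $T_0$ splits, and before every split if $K<T_0$. $\square$

At least $k$ iterations, and a budget of at least $k$, are always needed for $k$ cuts. Take $\eta=1-1/M$ in Proposition 9 and combine it with Proposition 6. For each fixed $M>1$, **the worst-case number of iterations, and the smallest budget that guarantees exact recovery, are both $\Theta(k\min\{k,\sqrt p\})$.**

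### 4.2 Unbounded Dependence

**Proposition 10.** *There is an instance with $p=k=4$ on which FCB with $K=\infty$ runs forever and never selects a true cut. Its density with respect to the product of its marginals is bounded below and belongs to $L^q$ for all $q<\infty$.*

*Proof.* Fix a small $\varepsilon>0$. All implied constants below are absolute. Put $d_0=1$ and $d_n=\varepsilon^{n!}$ for $n\ge1$, so that $d_{n+1}\le\varepsilon d_n$. Let $J_n=(d_{n+4},d_n]$.

For $j=1,\dots,4$, let $x_j$ range over $(d_j-1,d_j]$, and let $\mu_0$ be uniform on the product. We read indices of variables modulo 4. For $n\ge5$, let $\nu_n$ be $\mu_0$ conditioned on

$$x_n\in J_n,\qquad x_{n-1}\in J_{n-1},\qquad x_{n-3}\in J_{n-3}.$$

Define

$$\mu=\mu_0+3\sum_{n\ge5}|J_n|\,\nu_n,\qquad Y=\sum_{j=1}^4(-1)^j\mathbf 1\{X_j>0\}.$$

Normalizing $\mu$ does not affect the algorithm. Its marginal densities lie in $[1,5]$, and its joint density is at least one. The $n$-th summand has density $O(d_{n-1}^{-2})$ on a set of volume at most $d_n=d_{n-1}^n$. The $L^q$ norms of the summands are therefore summable for each finite $q$.

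We show by induction that FCB cuts $x_n$ at $d_n$, for $n=5,6,\dots$ in turn. Suppose that the cuts up to $d_{n-1}$ have been made. The pure bins are the $J_m$ with $1\le m\le n-5$, and all bins have length at least $d_{n-5}/2$.

The residual is $v-\bar v$, where

$$v=\sum_{m=n-4}^{n-1}(-1)^m\mathbf 1\{0<x_m\le d_m\}$$

and $\bar v$ is the projection of $v$ on the current scores in $L^2(\mu)$. We have $\int\bar v^2d\mu_0\le\int v^2d\mu=O(d_{n-4})$. The mean and the centred components of $\bar v$ are orthogonal under $\mu_0$. The bound on the bin lengths then gives $\|\bar v\|_\infty=O(\sqrt\varepsilon)$.

The criterion $G$ is affine on each $J_m$ and on the negative part of each variable. It therefore vanishes on the pure bins, and on each negative part its absolute value is at most that at $0$. On the three variables other than $x_n$, this gives $|G|=O(d_{n-3})=O(\varepsilon d_{n-4})$.

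On $x_n$, consider

$$H(r)=(-1)^n\int(v-\bar v)\mathbf 1\{x_n>r\}\,d\mu,$$

so that $|H|=|G|$ and $H(d_{n-4})=0$. Let $r$ decrease from $d_{n-4}$ to $0$.

- Across $J_{n-4}$, the function $H$ increases by at least $(1-O(\sqrt\varepsilon))|J_{n-4}|-O(d_{n-3})\ge d_{n-4}/2$.
- Across $J_n$, the mean of $(-1)^n(v-\bar v)$ is $1+O(\sqrt\varepsilon)$ under $\mu_0$ and $-1+O(\sqrt\varepsilon)$ under $\nu_n$. The other summands put mass $O(\varepsilon|J_n|)$ there. So $H$ decreases by $(2+O(\sqrt\varepsilon))|J_n|$.
- Across $(0,d_{n+4}]$, it varies by $O(\varepsilon|J_n|)$.

For small $\varepsilon$, the cut of $x_n$ at $d_n$ is thus the unique maximizer of $|G|$. Every $d_n$ is positive, whereas the true cuts are at $0$. $\square$

## 5 Conclusions

Under bounded dependence, Fully Corrective Binning reaches the true thresholds exactly, however close they are and however small their weights. For the squared loss, both its iterations and its budget have worst-case order $k\min\{k,\sqrt p\}$. A budget proportional to the size of the intended score therefore suffices for a fixed number of variables, but not for many. It is safer to grow the model first and prune it afterwards.

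Our exact results concern the population risk, and Corollary 8 is asymptotic. We have not obtained finite-sample rates, the sharp dependence on $p$ for the logistic loss, or any result for the hinge loss used in the simulations of [10].

## Appendix

Gaussian copula densities are unbounded, so Proposition 6 does not apply to them. Termination only needs regularity near the true cuts.

**Proposition 11.** *If $X$ has a Gaussian copula with nonsingular correlation matrix $\Sigma$, then FCB on the squared loss, with $K=\infty$, stops at $f^*$ after finitely many iterations.*

*Proof.* Condition (A1) is known in this case [4]. In the Hermite expansion, the variance in degree $d$ is the quadratic form of the $d$-th entrywise power of $\Sigma$. The eigenvalues of that power lie between the extreme eigenvalues of $\Sigma$.

Choose $\tau>0$ so that all true cuts lie in $[4\tau,1-4\tau]$, and let $\Omega_i=[p]\times[i\tau,1-i\tau]$. By the explicit form of the Gaussian densities, there is an $M$ for which (A2) holds for $x\in\Omega_1$ and (A3) holds on $\Omega_1\times\Omega_1$.

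We follow the proof of Lemma 3, with implied constants independent of $F$. The function $y$ is supported on intervals that end at true cuts. Write $y=y'+y''$, where $y'$ is the part on intervals shorter than $\tau$. Then $y'$ is supported in $\Omega_3$, $\|y'\|_1\le2kA$, and $\|y''\|_2\le2kA/\sqrt\tau$.

Thus $\|Qy\|_2=O(A)$, and as before $\|h-y'\|_2=O(A)$. It follows that $\|Qh\|_2=O(A)$ and that $|Qh|=O(A)$ on $\Omega_1$.

Let a false maximizer create a pure bin $I$ shorter than $\tau$. If the cut lies in $\Omega_2$, the last paragraph of the proof of Lemma 3 gives $A\le O(A)|I|$. Otherwise $I$ misses $\Omega_3$, so $g=h-y'+Qh$ on $I$. Cauchy–Schwarz then gives $A\le O(A)\sqrt{|I|}$. In both cases $|I|$ is bounded below independently of $F$, and the count (3.5) applies. $\square$
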